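# A Short Analysis of a Bad Instance for k-Means++

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunsch and Röglin constructed instances on which k-means++ seeding achieves an approximation ratio of $(2/3-\varepsilon)\log k$ only with probability exponentially small in a power of $k$. We give a short proof of their theorem, with a slightly better exponent. It uses an instance with $3k-1$ points in dimension $3k$, one supermartingale, and the inequalities of Bernoulli and Markov. With one more parameter, the same argument shows that for every fixed $\delta\in(0,2)$ there are instances on which the seeding achieves the ratio $\delta\log k$ with probability at most $\exp(-k^{1-\delta/2-o(1)})$.

## 1 Introduction

An instance of the *k-means problem* is a finite set $X\subseteq\mathbb R^d$ together with an integer $k$. The task is to find *centers* $c_1,\dots,c_k\in\mathbb R^d$ with the smallest possible *potential*
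$$\Phi=\sum_{x\in X}\min_i\|x-c_i\|^2 .$$
We write $\Phi_{\rm opt}$ for the minimum and call a set of centers an *$r$-approximation* if $\Phi\le r\,\Phi_{\rm opt}$. All logarithms are natural.

The usual heuristic is Lloyd's local improvement method [7], whose result depends on the centers it starts from. The seeding procedure k-means++ of Arthur and Vassilvitskii [2] selects these centers in $k$ rounds.

1. In round 1, a uniformly random point of $X$ becomes a center.
2. In each later round, a point of $X$ becomes a center with probability proportional to its squared distance from the nearest center selected so far.

As in [4], all statements concern the potential of these $k$ centers, before any of Lloyd's iterations.

**Previous work.** The worst-case expected approximation ratio of k-means++ is $\Theta(\log k)$ [2], and a recent preprint of Reddy [9] places it between $2\log k+2$ and $2\log k+4$. A large expectation does not exclude that a few restarts find a constant-factor approximation, a possibility raised in [1, 2]. Brunsch and Röglin [4] ruled it out.

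**Theorem 1 (Brunsch and Röglin).** *Let $r\colon\mathbb N\to\mathbb R^+$.*

1. *Suppose that $r(k)=\delta\log k$ for a fixed $\delta\in(0,2/3)$. Then there are instances on which k-means++ returns an $r(k)$-approximation with probability at most $\exp(-k^{1-3\delta/2-o(1)})$.*
2. *Suppose that $r(k)=o(\log k)$. Then there are instances on which this probability is at most $\exp(-k^{1-o(1)})$.*

Their instance consists of $k$ simplices with $k$ vertices each. They compare the number of simplices that contain a center with a Markov chain, truncate the geometric waiting times of this chain, estimate the mean of their sum, and apply Hoeffding's inequality. The calculation rests on eight auxiliary asymptotic inequalities. Bhattacharya, Jaiswal, and Ailon [3] carried this analysis over to planar instances, for $\delta<1/120$ and with a weaker exponent.

A different kind of instance consists of one large simplex and $k-1$ isolated points. Makarychev, Reddy, and Shan [8, Appendix C] use it for a lower bound of $\frac18\log(k/\ell)$ when $\ell$ extra centers are sampled, with failure probability $e^{-\sqrt k/2}$. These constants do not give Theorem 1. Reddy [9] and Kaplan and Naori [6] use instances of this shape to bound the expected cost from below. The "equal-mass process" of [6] is essentially the process that we meet in Section 2.2.

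**Our contribution.** We prove the following explicit bound.

**Theorem 2.** *Let $r>0$, and let $k$ be an integer such that*
$$a:=\frac{k}{e\,(2r+1)\,4^r}\ge 1 .$$
*Then there is a set of $3k-1$ points in $\mathbb R^{3k}$ on which k-means++ returns an $r$-approximation with probability at most $2e^{-a}$.*

Both parts of Theorem 1 follow. If $r=\delta\log k$ with $\delta\in(0,2/3)$, then $a=k^{1-\delta\log 4-o(1)}$, and $\log4<3/2$. If $r=o(\log k)$, then $a=k^{1-o(1)}$. In both cases $a\to\infty$, so the hypothesis holds for large $k$ and the factor 2 is absorbed by the $o(1)$.

The shape of our instance is that of [6, 8, 9], and the reduction to counting clusters without a center follows [4]. What we add is the analysis. It is a form of the standard exponential moment method [5], with a correction factor chosen so that a check of a single round replaces all estimates of waiting times.

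Section 2 contains the whole proof of Theorem 2. Section 3, which is not needed for Theorem 1, extends the range of $\delta$ to $(0,2)$.

## 2 Construction and Analysis of the Instance

### 2.1 Construction

Let $\Delta\ge1$ be a parameter, let $b_0,\dots,b_{3k-1}$ be an orthonormal basis of $\mathbb R^{3k}$, and put $c=\sqrt{\Delta^2-1}\,b_0$. The set $X$ consists of

- the $2k$ *core points* $c+b_i$, for $1\le i\le 2k$, and
- the $k-1$ *outliers* $\Delta b_j$, for $2k<j<3k$.

Any two core points have squared distance $2$, and every other pair of distinct points has squared distance $2\Delta^2$. Taking $c$ and the outliers as centers shows that $\Phi_{\rm opt}\le 2k$.

### 2.2 Reduction to Counting Outliers

Let $U_t$ be the number of outliers that are still unselected after $t$ rounds, so $U_0=k-1$. Each outlier that is unselected at the end contributes $2\Delta^2$ to the potential. An $r$-approximation therefore requires $2\Delta^2U_k\le 2rk$, that is,
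$$U_k\le \frac{rk}{\Delta^2}. \tag{1}$$

Fix the outcome of the first $t-1$ rounds, where $1\le t\le k$, and let $u=U_{t-1}$. In round $t$, an unselected outlier is at most $\Delta^2$ times as likely to be drawn as an unselected core point. Indeed, for $t=1$ they are equally likely, and for $t>1$ their weights are $2\Delta^2$ and at least $2$. No point is drawn twice, and at least $k$ core points are unselected. Hence the probability $p$ of drawing an outlier in round $t$ satisfies
$$p\le\frac{u\Delta^2}{u\Delta^2+k}. \tag{2}$$

### 2.3 The Choice of Δ

We set $\Delta^2=k/(2a)=\frac e2(2r+1)4^r$, which exceeds 1. Then (1) and (2) become
$$U_k\le 2ra \qquad\text{and}\qquad p\le\frac{u}{u+2a}. \tag{3}$$

### 2.4 Analysis of the Counting Process

Let $M_t$ be the number of core points selected in the first $t$ rounds, and define
$$Z_t=2^{-M_t}\,(U_t+a)^{-a}.$$
We claim that no round increases $Z_t$ in expectation. Fix the outcome of the first $t-1$ rounds, and let $u$ and $p$ be as above. If round $t$ draws a core point, then $Z_t=Z_{t-1}/2$. This settles the case $u=0$, so let $u\ge1$. If round $t$ draws an outlier, then Bernoulli's inequality $(1-x)^a\ge1-ax$, valid for $a\ge 1$ and $x\le1$, gives
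$$\frac{Z_t}{Z_{t-1}}=\Bigl(1-\frac1{u+a}\Bigr)^{-a}\le\Bigl(1-\frac a{u+a}\Bigr)^{-1}=1+\frac au . \tag{4}$$
By (3), the conditional expectation of $Z_t/Z_{t-1}$ is thus at most
$$\frac{1-p}2+p\Bigl(1+\frac au\Bigr)=\frac12+p\cdot\frac{u+2a}{2u}\le1 .$$
This proves the claim, and therefore
$$\mathbf E[Z_k]\le Z_0=(k-1+a)^{-a}\le k^{-a}.$$

The $k$ centers consist of $M_k$ core points and $k-1-U_k$ outliers, so $M_k=U_k+1$. If they form an $r$-approximation, then $U_k\le2ra$ by (3), and the definition of $a$ gives
$$Z_k\ge 2^{-2ra-1}(2ra+a)^{-a}=\tfrac12\bigl(4^r(2r+1)\,a\bigr)^{-a}=\tfrac12\,e^{a}\,k^{-a}.$$
By Markov's inequality, this has probability at most $2e^{-a}$. Theorem 2, and with it Theorem 1, is proved. ∎

## 3 Extending the Range of the Constant

Section 2 gives up a constant factor in two places: it counts only half of the core in (2), and it uses the base 2 in $Z_t$. One parameter reduces both losses.

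**Theorem 3.** *Let $r>0$, and let $k$ be an integer such that*
$$a:=\frac{k}{(r+2)^2\,e^{(r+5)/2}}\ge1 .$$
*Then there is a set of fewer than $(r+3)k$ points in Euclidean space on which k-means++ returns an $r$-approximation with probability at most $2e^{-a}$. For $r=\delta\log k$ with a fixed $\delta\in(0,2)$, this bound is $\exp(-k^{1-\delta/2-o(1)})$.*

*Proof.* Let $s=\lceil r\rceil$. Use the construction of Section 2.1 in dimension $(s+2)k$, with $(s+1)k$ core points, $k-1$ outliers, and
$$\Delta^2=\frac{sk}{(s+1)a}>1.$$
Now $\Phi_{\rm opt}\le(s+1)k$, and at least $sk$ core points are unselected in every round. As in Section 2.2, an $r$-approximation requires
$$U_k\le m:=\frac{r(s+1)k}{2\Delta^2}=\frac{r(s+1)^2}{2s}\,a,$$
and the probability of drawing an outlier when $u$ of them remain satisfies
$$p\le\frac{u\Delta^2}{u\Delta^2+sk}=\frac u{u+(s+1)a}.$$

Put $Z_t=(1+1/s)^{-M_t}(U_t+a)^{-a}$. Drawing a core point multiplies this by $s/(s+1)$, which settles rounds with $u=0$. For $u\ge1$, inequality (4) still applies to an outlier, so the expected factor is at most
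$$(1-p)\,\frac s{s+1}+p\Bigl(1+\frac au\Bigr)=\frac s{s+1}+p\cdot\frac{u+(s+1)a}{(s+1)u}\le1 .$$
Hence $\mathbf E[Z_k]\le k^{-a}$. Since $M_k=U_k+1$, Markov's inequality yields
$$\mathbf{Pr}[U_k\le m]\le(1+1/s)^{m+1}\Bigl(\frac{m+a}k\Bigr)^a\le2\Bigl(e^{m/(sa)}\cdot\frac{m+a}k\Bigr)^a .$$
From $s\ge1$ and $r\le s<r+1$ we obtain
$$\frac m{sa}=\frac r2\Bigl(1+\frac1s\Bigr)^2\le\frac{r+3}2
\qquad\text{and}\qquad
m+a\le\Bigl(\frac{(s+1)^2}2+1\Bigr)a\le(r+2)^2a .$$
By the definition of $a$, the probability is at most $2e^{-a}$. Finally, $r=\delta\log k$ gives $a=k^{1-\delta/2-o(1)}$, which tends to infinity for $\delta<2$. ∎

The constant 2 cannot be raised. Reddy [9, Corollary 1.2] proves that $\mathbf E[\Phi]\le(2\log k+4)\,\Phi_{\rm opt}$ on every instance. By Markov's inequality, for fixed $\delta>2$ the seeding is then a $(\delta\log k)$-approximation with probability at least $1-2/\delta-o(1)$. None of our theorems depends on this result.

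## 4 Conclusion

We derived the theorem of Brunsch and Röglin from a one-round estimate for the quantity $2^{-M_t}(U_t+a)^{-a}$. Enlarging the core and changing the base extends the result to all ratios $\delta\log k$ with fixed $\delta\in(0,2)$.

We have not determined whether the exponent $1-\delta/2$ is best possible, or what happens at $\delta=2$. Also, the dimension of our instances is at least linear in $k$, so they do not replace the planar instances of [3]. It would be interesting to know how large $\delta$ can be in a fixed dimension.

## References

1. Aggarwal, A., Deshpande, A., Kannan, R.: Adaptive sampling for k-means clustering. In: APPROX 2009. LNCS, vol. 5687, pp. 15–28. Springer (2009)
2. Arthur, D., Vassilvitskii, S.: k-means++: The advantages of careful seeding. In: Proc. of the 18th ACM-SIAM Symposium on Discrete Algorithms (SODA), pp. 1027–1035 (2007)
3. Bhattacharya, A., Jaiswal, R., Ailon, N.: A tight lower bound instance for k-means++ in constant dimension. arXiv:1401.2912 (2014). Journal version: Theoretical Computer Science 634, 55–66 (2016)
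4. Brunsch, T., Röglin, H.: A bad instance for k-means++. In: TAMC 2011. LNCS, vol. 6648, pp. 344–352. Springer (2011). Journal version: Theoretical Computer Science 505, 19–26 (2013)
5. Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics 23(4), 493–507 (1952)
6. Kaplan, H., Naori, D.: Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544 (2026)
7. Lloyd, S.P.: Least squares quantization in PCM. IEEE Transactions on Information Theory 28(2), 129–137 (1982)
8. Makarychev, K., Reddy, A., Shan, L.: Improved guarantees for k-means++ and k-means++ parallel. In: Advances in Neural Information Processing Systems 33 (2020). arXiv:2010.14487
9. Reddy, A.: The exact approximation ratio of k-means++. arXiv:2611.14573 (2026)
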